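\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\calS{\mathcal{S}}
\def\calX{\mathcal{X}}
\def\calR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\Seg{\mathrm{Seg}}
\def\Rng{\mathrm{Rng}}
\def\spn{\mathrm{sp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\begin{document}
\title{Solving Markov Decision Processes in Time Sublinear in the Effective Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Markov decision process with discount factor $\gamma$ and $m$ nonzero transition probabilities, such as the empirical model of an offline data set. A fixed policy can be evaluated in $\tilde O(m)$ time. To find an optimal policy, value iteration and policy iteration take $\tilde O(m(1-\gamma)^{-1})$ time. We show that this linear dependence on the effective horizon is not inherent. We give a randomized algorithm that returns an $\epsilon$-optimal policy in expected time $\tilde O(m(1-\gamma)^{-8/9}\log(1/\epsilon))$, with no assumption on the transition structure. To our knowledge, it is the first algorithm for general Markov decision processes that is nearly linear in the input size and polynomially sublinear in the horizon. The algorithm follows a path of smoothed problems along which the value of every state is convex, so that linear extrapolation is accurate at most states most of the time. Presampled random walks locate the remaining states, and most policy iteration steps are run on those states only. For the long-run average reward with optimal bias span $H$, the running time is $\tilde O(m((H+1)/\epsilon)^{8/9})$.
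\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) turns a record of past transitions into a decision rule. With finitely many states, the record can be summarized by its transition frequencies, and what remains is to solve the Markov decision process (MDP) that these frequencies define. This MDP is often very large and sparse. Its effective horizon $N=1/(1-\gamma)$ is often long as well. One therefore wants algorithms whose cost is nearly linear in the number $m$ of nonzero transition probabilities and grows as slowly as possible with $N$.

The two basic tasks, policy evaluation and policy learning, behave differently in this respect. Dong and Tong \cite{dong2022} obtain a convergence rate for offline policy evaluation that does not depend on the discount factor. To learn a policy, they call their evaluation routine $\tilde O(N)$ times inside policy iteration, and the horizon returns as a multiplicative factor. The same gap appears when the model is given explicitly. Evaluation takes $\tilde O(m)$ time by directed Laplacian solvers \cite{cohen2016,cohen2018}. For learning, the best bound that we know of on large sparse MDPs is the $\tilde O(mN)$ bound of classical value iteration. In this work, we prove that
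\[
\tilde O\big(mN^{8/9}\log(1/\epsilon)\big)
\]
time suffices for every finite MDP (Theorem \ref{thm:main}).

The horizon also governs the long-run average reward formulation. There its role is played by $H/\epsilon$, where $H$ is the span of the optimal bias function. Our bound carries over to this formulation, and the algorithm does not need to know $H$ (Corollary \ref{cor:average}).

\subsection{Related literature and our contribution}

\paragraph{Value iteration, policy iteration, and acceleration}
Both classical methods reach accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ iterations \cite{puterman1994}. The factor $N$ cannot be removed from either. Take $N\ge5$ states in a line, followed by an absorbing state that pays $1$ per step. In each of the $N$ states, the agent may quit with reward $1$ or move right with reward $0$. Starting from the policy that always quits, policy iteration corrects one state per iteration.

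Momentum accelerates value iteration under reversibility or other spectral conditions \cite{goyal2023,akian2022}. Without such conditions, methods whose iterates stay in the span of earlier Bellman residuals need $\Omega(N)$ iterations \cite{goyal2023,lee2023}, and a similar barrier holds for the average reward \cite{lee2025}. Our algorithm may also take about $N$ sequential steps. It saves time because a typical step touches a polynomially small fraction of the model.

\paragraph{Sampling and interior-point methods}
Let $A_{\rm tot}$ be the number of state-action pairs. Variance reduction gives running time $\tilde O(m+A_{\rm tot}N^3)$ \cite{sidford2018}, improved to $\tilde O(m+A_{\rm tot}N^2)$ in \cite{jin2024}. These bounds do not improve on value iteration when each action has few successors. With a generative model, the minimax sample complexity is $\tilde\Theta(A_{\rm tot}N^3/\epsilon^2)$ \cite{azar2013,agarwal2020}, and it has recently been attained by a model-free method for all $\epsilon<N$ \cite{modelfree2026}. This quantity is at least of order $A_{\rm tot}N$, so sampling alone cannot give a sublinear dependence on $N$. Interior-point methods depend on $N$ only logarithmically, but they are superlinear in the size of a sparse model. For example, \cite{brand2021} takes $\tilde O(A_{\rm tot}|\calS|+|\calS|^{2.5})$ time.

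Our bound improves the bound of value iteration by the factor $N^{1/9}$ at every density, up to logarithms. When each action has polylogarithmically many successors and $N\le|\calS|$, it improves on all of the bounds above. For dense rows, or for horizons much longer than $|\calS|$, the other methods can be faster.

\paragraph{Path following with local updates}
Several of our ingredients are known. Policy iteration is Newton's method \cite{puterman1979}, and its entropy-smoothed version converges rapidly near the solution \cite{cen2022}. The exponential change of variables that we use appears in \cite{todorov2006}. Replacing an MDP by a sequence of MDPs with a shorter horizon is the idea behind the multi-step greedy methods of \cite{efroni2018}. Prioritized sweeping \cite{moore1993} updates only the states that appear to need it, and lazy updates along a path are standard for interior-point methods \cite{cohen2019}. Closest in spirit is the maximum flow algorithm of Gao, Liu and Peng \cite{gao2021}, which builds on \cite{durfee2019} and uses random walks in an undirected graph to locate the coordinates that have changed. We also use random ranks as in \cite{cohen1997}, and we shortcut random walks by linear solves as in \cite{kelner2009}.

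Our contribution has three parts. First, convexity along the path bounds the \emph{total} extrapolation error at each state. Second, whether this error is large at a state is decided, up to constants, by a hitting probability in one fixed Markov chain, although the underlying equation is nonlinear. Third, these hitting probabilities can be tracked for all states at once, in an arbitrary directed chain, at a cost per state that is the square root of the length of the walks.

\subsection{Problem Setting}

An MDP has a finite state space $\calS$, a finite nonempty action set at each state, mean rewards $r(s,a)\in[0,1]$, transition probabilities $P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$. The input lists the rewards and the $m$ nonzero transition probabilities. The value of a stationary policy $\pi$ is
\[
V^\pi(s)=\E^\pi_s\left[\sum_{t=0}^\infty\gamma^tr(s_t,a_t)\right].
\]
Let $V^*=\max_\pi V^\pi$ and $Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s')$. A policy is $\epsilon$-optimal if $V^\pi(s)\ge V^*(s)-\epsilon$ for every $s$.

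Running time counts operations on real numbers. Arithmetic, comparison, $\exp$, $\log$, and drawing a uniform random number each have unit cost. We do not analyze bit complexity. We say that a procedure \emph{succeeds with probability $1-\delta$ in expected time $t$} if there is an event $E$ with $\Prob(E)\ge1-\delta$ on which its output is as claimed, and $\E[\text{time}\cdot 1_E]\le t$.

Inequalities between vectors, and functions such as $e^u$, are understood coordinatewise. A vector-valued map is convex if each coordinate is convex. We write $\one$ for the all-ones vector and $\spn(u)=\max u-\min u$. For a matrix $Q$ and an index set $Z$, $Q_Z$ is the principal submatrix on $Z$. The notation $\tilde O$ hides a fixed power of the logarithm of the parameters in the statement where it appears.

\section{Main Methodologies and Algorithms}

This section develops a procedure that turns an approximate solution of a smoothed Bellman equation into an accurate one. The procedure is fast when the initial error is small on average over the states, even if it is large at some of them.

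\subsection{A smoothed Bellman equation on a sparse network}

We first split each decision and each random transition into binary steps.

\begin{definition}
A network is a directed graph on a set $\calX$ of $n$ nodes, together with a stochastic matrix $p$ that is positive exactly on the edges. Every node has one or two successors and at most two predecessors, and is labeled as a choice node or a chance node. Given rewards $r\in[0,1]^{\calX}$ and a discount factor $\tilde\gamma$, the Bellman operator of the network is
\[
(Fv)(x)=r(x)+\tilde\gamma\cdot
\begin{cases}
\max_{y:p(x,y)>0}v(y)&\text{at a choice node},\\
\sum_yp(x,y)v(y)&\text{at a chance node}.
\end{cases}
\]
\end{definition}

\begin{proposition}\label{prop:network}
From an MDP one can build, in $\tilde O(m)$ time, a network with $n=O(m\log(2m))$ nodes and $1/(1-\tilde\gamma)=O(N\log(2m))$, in which $p(x,\cdot)$ is uniform on the successors of each choice node. Every pair $(s,a)$ is a node, and the fixed point of $F$ equals $Q^*(s,a)$ at that node.
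\end{proposition}

From here until the end of Section \ref{sec:analysis}, we work only with networks, and $\gamma$ and $N=1/(1-\gamma)$ refer to the network. We assume $N\ge8$. Replacing the maximum by a soft maximum gives the map
\[
\Psi^p(u)(x)=
\begin{cases}
\log\sum_yp(x,y)e^{u(y)}&\text{at a choice node},\\
\sum_yp(x,y)u(y)&\text{at a chance node}.
\end{cases}
\]
We omit $p$ when it is clear. For $\beta\in(0,1)$ and a \emph{source} $h\in\R^{\calX}$, let $\calR_\beta(h)$ be the solution of the smoothed Bellman equation
\begin{equation}\label{eq:soft}
u=h+\beta\Psi(u).
\end{equation}
A vector $w$ is a \emph{subsolution} of \eqref{eq:soft} if $w\le h+\beta\Psi(w)$.

For $\varphi\in\R^{\calX}$, define the stochastic matrix $p^\varphi$ by $p^\varphi(x,y)\propto p(x,y)e^{\varphi(y)}$ at choice nodes and $p^\varphi(x,y)=p(x,y)$ at chance nodes. It is the transition matrix of the softmax policy for $\varphi$.

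\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item $\Psi$ is monotone and convex, $\Psi(0)=0$, $\Psi(u+c\one)=\Psi(u)+c\one$, and $pu\le\Psi(u)\le\log(pe^u)$.
\item $\Psi^p(\varphi+u)=\Psi^p(\varphi)+\Psi^{p^\varphi}(u)$.
\item $\calR_\beta$ is well defined, monotone, convex, and $(1-\beta)^{-1}$-Lipschitz in $\|\cdot\|_\infty$, with $\calR_\beta(0)=0$. Every subsolution of \eqref{eq:soft} is at most $\calR_\beta(h)$.
\end{enumerate}
\end{lemma}

We will reduce the equation with discount factor $\gamma$ to a sequence of equations with a shorter horizon $\ell$. From now on, fix
\begin{equation}\label{eq:ell}
\ell=N^{2/3},\qquad \beta=1-\frac1\ell\ge\frac12,\qquad \kappa=\frac{\ell}{N}\le\frac12,\qquad L=\lceil\log_2(2000\ell)\rceil .
\end{equation}
Note that $\gamma-\beta=(1-\kappa)/\ell$.

\subsection{Policy iteration on a subset of the nodes}

The one algorithmic result that we import is a nearly linear time solver for policy evaluation. It is the solver for row or column diagonally dominant systems of \cite{cohen2016,cohen2018}; see also the M-matrix solver of \cite{ahmadinejad2019}.

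\begin{fact}\label{fact:solver}
Let $Q$ be a nonnegative $k\times k$ matrix with $O(k)$ nonzero entries and row sums at most $1-\sigma$, where $\sigma>0$. Given $b\in\R^k$ and $\eta\in(0,1)$, a vector $x$ with $\|(I-Q)x-b\|_\infty\le\eta\|b\|_\infty$ can be computed in expected time $O(k\log^{O(1)}(2k/(\sigma\eta)))$. The same holds with $I-Q^T$ in place of $I-Q$.
\end{fact}

The cited solvers may fail with a small probability. Checking the residual and repeating after a failure gives the form above, in which the output is always valid.

Let $w$ be a subsolution of \eqref{eq:soft} and let $W\subset\calX$. Denote by $w^W$ the unique vector that satisfies \eqref{eq:soft} on $W$ and equals $w$ outside $W$. A step of soft policy iteration on $W$ solves one linear system with matrix $I-\beta(p^w)_W$. The next lemma shows that these steps converge from a constant distance, whatever the horizon.

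\begin{lemma}\label{lem:newton}
Let $w$ be a subsolution of \eqref{eq:soft}. Then $w\le w^W\le\calR_\beta(h)$. There is a procedure $\mathrm{Improve}(w,h,W,\eta)$ that changes $w$ only on $W$ and has the following property. If $w^W\le w+\one$, it takes expected time $O(|W|\log^{O(1)}(n\ell/\eta))$ and returns a subsolution $w'$ with
\[
\max\{w,\;w^W-\eta\one\}\le w'\le w^W .
\]
\end{lemma}

\subsection{Locating the nodes to update with random walks}

Suppose that $h\ge0$ and that we know $u=\calR_\beta(h)$ to within $1$. We want a set $W$ that contains every node with $u>1/4$ and no node where $u$ is very small. Large values can reach a node through a long stretch of the network, so $W$ cannot be found by looking at neighbors. We use hitting probabilities instead.

An unlikely edge may matter if it leads to a very large value. To record such edges, we attach a short ladder to each node.

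\begin{definition}
The ladder chain has states $(x,i)\in\calX\times\{0,\dots,L\}$. From $(x,i)$ with $i<L$, it moves to $(x,i+1)$ with probability $1/2$ and otherwise leaves the ladder. From $(x,L)$ it always leaves. On leaving the ladder of $x$, it moves to $(y,0)$ with probability $\beta p(x,y)$ and is killed with probability $1-\beta$. For a set $\Gamma$ of ladder states, $q_\Gamma(x)$ is the probability that the chain started at $(x,0)$ ever visits $\Gamma$.
\end{definition}

Let $\psi_x(t)=e^t-1$ if $x$ is a choice node and $\psi_x(t)=t$ if $x$ is a chance node. For $h,w\in\R^{\calX}$, define the target set
\begin{equation}\label{eq:target}
\Gamma(h,w)=\Big\{(x,i):\ w(x)\ge1\ \text{ or }\ h(x)+\sum_{y:w(y)\ge1}p(x,y)\psi_x(w(y))\ge2^{-i}\Big\}.
\end{equation}
This set grows when $h$ or $w$ increases.

\begin{lemma}\label{lem:hit}
Let $h\ge0$ and $u=\calR_\beta(h)$.
\begin{enumerate}
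\item If $\Gamma=\Gamma(h,u)$, then $q_\Gamma\le30u$.
\item If $\Gamma=\Gamma(h-2^{-L}\one,\,u-\one)$ and $q_\Gamma(x)\le3/1000$, then $u(x)\le1/4$.
\end{enumerate}
\end{lemma}

The ladder chain does not depend on $h$ or $u$, so its walks can be sampled in advance. Only the \emph{range} of a walk, meaning the set of states that it visits, is needed. Direct simulation costs about $\ell$ per starting state. The following proposition reduces this to about $\sqrt\ell$.

\begin{proposition}\label{prop:walks}
Let $\nu\ge1$ be an integer and $\delta\in(0,1)$. There are random sets $\Rng_a(\xi)$, for $a=1,\dots,\nu$ and ladder states $\xi$, such that for each $\xi$ the $\nu$ sets are independent copies of the range of the ladder chain started at $\xi$. A data structure can maintain all the numbers
\[
\hat q_\Gamma(x)=\frac1\nu\,\#\{a:\Rng_a(x,0)\cap\Gamma\ne\emptyset\},\qquad x\in\calX,
\]
while states are inserted, in any order, into an initially empty set $\Gamma$. It succeeds with probability $1-\delta$ in expected total time $\tilde O(\nu n\sqrt\ell)$. The event of success is determined before the first insertion.
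\end{proposition}

Algorithm \ref{alg:local} combines these tools to compute $\calR_\gamma(g)$ for $g\ge0$. It is based on the splitting
\[
u=\big[g+(\gamma-\beta)\Psi(u)\big]+\beta\Psi(u),
\]
and it treats the bracket as a source that is refreshed once per round. The term $g$ is switched on gradually, so that the solution moves by at most $1/4$ in each inner step. Given a bound $B\ge1$ on $\|\calR_\gamma(g)\|_\infty$ and $\zeta,\delta\in(0,1)$, let $J$ be the least positive integer with $(1+J\ell)B(1-\kappa)^J\le\zeta/2$, and set
\begin{equation}\label{eq:param}
\theta_j=1-(1-\kappa)^j,\quad M=\lceil8\kappa B\rceil,\quad
\eta=\frac{\min\{\zeta/2,2^{-L}\}}{J},\quad
\nu=\Big\lceil10^6\log\frac{4n(JM+1)}{\delta}\Big\rceil .
\end{equation}

\begin{algorithm}[htp]
\KwIn{Network with matrix $p$, discount factor $\gamma$, source $g\ge0$, bound $B$, accuracy $\zeta$, failure probability $\delta$}
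\KwOut{An approximation $w$ of $\calR_\gamma(g)$}
Build the data structure of Proposition \ref{prop:walks} with failure probability $\delta/2$. Set $w=0$ and $\hat h_0=0$.

\For{$j=0$ \KwTo $J-1$}{
Set $\hat h_{j+1}=\theta_{j+1}g+(\gamma-\beta)\Psi(w)$ and enlarge $\Gamma$ to $\Gamma(\hat h_{j+1},w)$.

\For{$i=1$ \KwTo $M$}{
Let $W=\{x:\hat q_\Gamma(x)\ge2/1000\}$. If $W$ is empty, leave the inner loop.

Set $w=\mathrm{Improve}(w,\hat h_{j,i},W,1/4)$, where $\hat h_{j,i}=\hat h_j+\frac iM(\hat h_{j+1}-\hat h_j)$ is evaluated on $W$ only.

Enlarge $\Gamma$ to $\Gamma(\hat h_{j+1},w)$ by examining the nodes of $W$ and their predecessors.
}
Set $w=\mathrm{Improve}(w,\hat h_{j+1},\calX,\eta)$.
}
Return $w$.
\caption{Local policy iteration}
\label{alg:local}
\end{algorithm}

\section{Finite-time analysis for Algorithm \ref{alg:local}}\label{sec:analysis}

We first bound the cost of one call to Algorithm \ref{alg:local}. We then construct a sequence of calls whose total cost is sublinear in $N$.

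\subsection{The cost of one correction}

\begin{theorem}\label{thm:local}
Let $g\ge0$ and $u^*=\calR_\gamma(g)$, and suppose $\|u^*\|_\infty\le B$ with $B\ge1$. With probability $1-\delta$, Algorithm \ref{alg:local} returns $w$ with $u^*-\zeta\one\le w\le u^*$, in expected time
\[
\tilde O\big(nN^{1/3}+B\|u^*\|_1\big),
\]
where $\tilde O$ hides a power of $\log(nNB/(\zeta\delta))$.
\end{theorem}

The first term pays for the random walks and for $\tilde O(N/\ell)$ policy evaluations on the whole network. The second pays for about $B$ evaluations on a set of $O(\|u^*\|_1)$ nodes.

The target set in Algorithm \ref{alg:local} depends on the sampled walks, so concentration inequalities do not apply to it directly. The proof shows that it always lies between two sets that do not depend on the walks. This suffices because $\hat q_\Gamma$ is monotone in $\Gamma$.

\subsection{Application to the smoothed Bellman equation}

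To compute $\calR_\gamma(d)$ for a source with $\|d\|_\infty\le2$, we follow the path $v_k=\calR_\gamma(kd/K)$, $k=0,\dots,K$. The point $v_k$ is predicted by $2v_{k-1}-v_{k-2}$ and then corrected, as in Algorithm \ref{alg:path}.

\begin{algorithm}[htp]
\KwIn{Network with matrix $p$, discount factor $\gamma$, source $d$ with $\|d\|_\infty\le2$}
\KwOut{An approximation $\hat v_K$ of $\calR_\gamma(d)$}
Set $K=\lceil N^{5/9}\rceil$, $B=9N/K$, $\zeta=1/(6N^2)$, $\delta=1/(10K)$, and $\hat v_0=0$.

\For{$k=1$ \KwTo $K$}{
Set $\varphi_k=-(2N/K)\one$ if $k=1$, and $\varphi_k=2\hat v_{k-1}-\hat v_{k-2}-4N\zeta\one$ otherwise.

Set $g_k=kd/K+\gamma\Psi^p(\varphi_k)-\varphi_k$.

Run Algorithm \ref{alg:local} on $(p^{\varphi_k},\gamma,g_k,B,\zeta,\delta)$ with fresh randomness, obtaining $w$.

Set $\hat v_k=\varphi_k+w$.
}
Return $\hat v_K$.
\caption{Path following with extrapolation}
\label{alg:path}
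\end{algorithm}

\begin{theorem}\label{thm:path}
With probability $9/10$, Algorithm \ref{alg:path} returns $\hat v_K$ with $\|\hat v_K-\calR_\gamma(d)\|_\infty\le1/40$, in expected time $O(nN^{8/9}\log^{O(1)}(nN))$.
\end{theorem}

The saving comes from convexity. The prediction errors at a node are the second differences of the sequence $v_k(x)$. Each can be of order $N/K$. They are nonnegative and they telescope, so their sum over all $K$ steps is also of order $N/K$. Theorem \ref{thm:local} then gives the total cost
\[
\tilde O\big(KnN^{1/3}+n(N/K)^2\big),
\]
and $K=N^{5/9}$ balances the two terms.

\section{Policy learning with local policy iteration}

We now return to the original MDP, so $\gamma$ and $N$ have their original meaning. Smoothing at temperature $\lambda$ changes the Bellman operator of the network by at most $\lambda\log2$. One call to Algorithm \ref{alg:path}, with the temperature set to the current bound on the Bellman residual, therefore shrinks that bound by a constant factor. Repeating this step gives our main result.

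\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following property. Given a finite MDP with $m$ nonzero transition probabilities and $\epsilon\in(0,1]$, it returns a deterministic $\epsilon$-optimal policy and a vector $\hat V$ with $\|\hat V-V^*\|_\infty\le\epsilon$. The output is always correct, and the expected running time is
\[
O\left(\frac{m}{(1-\gamma)^{8/9}}\,\log^{O(1)}\Big(\frac{2m}{1-\gamma}\Big)\log\frac2\epsilon\right).
\]
\end{theorem}

For the long-run average reward, let $\bar r^\pi(s)=\lim_{T\to\infty}T^{-1}\E^\pi_s\sum_{t<T}r(s_t,a_t)$. Suppose that a constant $\bar r^*$ and a vector $\bar V^*$ satisfy the optimality equation
\begin{equation}\label{eq:average}
\bar r^*+\bar V^*(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)\bar V^*(s')\Big\}.
\end{equation}
Such a pair exists in every weakly communicating MDP. The constant $\bar r^*$ is then the optimal average reward, and a stationary policy attains it \cite{puterman1994}. Let $H=\spn(\bar V^*)$. The known reduction to discounted problems \cite{wang2022}, with a search over the horizon as in \cite{zurek2025}, gives the following bound.

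\begin{corollary}\label{cor:average}
Suppose \eqref{eq:average} holds and $\epsilon\in(0,1]$. Without knowledge of $H$, a policy with $\bar r^\pi(s)\ge\bar r^*-\epsilon$ for all $s$ can be computed in expected time
\[
\tilde O\left(m\Big(\frac{H+1}{\epsilon}\Big)^{8/9}\right).
\]
\end{corollary}

In offline RL, a trajectory of length $T$ is converted into its empirical MDP in $\tilde O(T)$ time. If it contains $\hat m$ distinct triples $(s,a,s')$, Theorem \ref{thm:main} solves this MDP in $\tilde O(\hat mN^{8/9})$ further time. Each new reward function on the same data costs the same amount. Because the dependence on $\epsilon$ is logarithmic, the optimization error can be made negligible in statistical guarantees for the plug-in policy, such as those of \cite{agarwal2020}.

\section{Conclusion}

We have shown that a finite MDP can be solved in time nearly linear in its size and polynomially sublinear in its effective horizon. The factor $1/(1-\gamma)$ that policy iteration places between evaluation and learning is therefore avoidable. The constants in our algorithm are large, and we have no reason to believe that the exponent $8/9$ is optimal. It remains open whether the exponent $1/2$, or even nearly linear total time, is achievable. Our argument does not extend directly to two-player stochastic games, whose values are not convex in the rewards.

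\appendix

\section{Proofs of the auxiliary results}

We use two elementary facts repeatedly. The first is the \emph{comparison principle}. If $\Phi$ is a monotone contraction in $\|\cdot\|_\infty$ with fixed point $u$, then $w\le\Phi(w)$ implies $w\le u$, and $w\ge\Phi(w)$ implies $w\ge u$. Both statements follow by iterating $\Phi$.

The second is the following implication for real $a$ and $k,t\ge0$:
\begin{equation}\label{eq:exp}
a\le k+\beta\log(1+t)\quad\Longrightarrow\quad e^a-1\le ke^a+\beta t .
\end{equation}
Indeed, $e^a-e^{a-k}\le ke^a$ and $e^{a-k}\le(1+t)^\beta\le1+\beta t$.

\subsection{Proof of Proposition \ref{prop:network}}
\begin{proof}
Let $D=\lceil\log_2(2m)\rceil$. For $1\le k\le m$, take $k$ leaves of the complete binary tree of depth $D$ together with their ancestors. This tree has at most $kD+1$ nodes, and all its leaves have depth $D$. We use three families of such trees.
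\begin{enumerate}
\item For each state $s$, a tree directed from the root $s$ to the leaves $(s,a)$. Its non-leaf nodes are choice nodes, with $p$ uniform on the children.
\item For each pair $(s,a)$, a tree directed from the root $(s,a)$ to the leaves $(s,a,s')$ with $P(s'|s,a)>0$. The mass of a tree node is the sum of $P(s'|s,a)$ over the leaves below it. The probability of an edge is the mass of the child divided by the mass of the parent.
\item For each state $s'$ that occurs as a successor, a tree directed from the leaves $(s,a,s')$ to the root $s'$. Each edge has probability $1$.
\end{enumerate}
All nodes not declared to be choice nodes are chance nodes. The degree conditions hold and $n=O(mD)$. Give the node $(s,a)$ reward $r(s,a)$ and all other nodes reward $0$. Set $\tilde\gamma=\gamma^{1/(3D)}$, so that $1-\gamma\le3D(1-\tilde\gamma)$. The fixed point $v$ of $F$ satisfies
\[
v(s)=\tilde\gamma^D\max_av(s,a),\qquad v(s,a)=r(s,a)+\tilde\gamma^{2D}\sum_{s'}P(s'|s,a)v(s').
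\]
Substituting the first equation into the second gives the Bellman equation for $Q^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
Claim 1 follows from the definition, the convexity of log-sum-exp, and Jensen's inequality $pu\le\log(pe^u)$. Claim 2 is linearity at a chance node. At a choice node, it is the identity
\[
\sum_yp(x,y)e^{\varphi(y)+u(y)}=\Big(\sum_yp(x,y)e^{\varphi(y)}\Big)\sum_yp^\varphi(x,y)e^{u(y)} .
\]
For Claim 3, a monotone map that commutes with adding constants is nonexpansive in $\|\cdot\|_\infty$. Hence $u\mapsto h+\beta\Psi(u)$ is a monotone $\beta$-contraction. This gives existence, uniqueness, the Lipschitz bound, and the statement about subsolutions. By induction, each iterate of this map from $0$ is monotone and convex as a function of $h$. The same holds for the limit $\calR_\beta(h)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:newton}}
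\begin{proof}
The vector $w^W$ is the fixed point of the monotone contraction
\begin{equation}\label{eq:block}
\Phi(u)=h+\beta\Psi(u)\ \text{ on }W,\qquad \Phi(u)=w\ \text{ outside }W .
\end{equation}
We have $w\le\Phi(w)$. Since $w\le\calR_\beta(h)$, we also have $\Phi(\calR_\beta(h))\le\calR_\beta(h)$. The comparison principle gives $w\le w^W\le\calR_\beta(h)$.

We now describe one step of the procedure. Let $\Delta=w^W-w$, which takes values in $[0,1]$ and vanishes outside $W$. On $W$, let $b=h+\beta\Psi(w)-w\ge0$, and let $Q=\beta(p^w)_W$. By Lemma \ref{lem:basic},
\[
\Delta=b+\beta\Psi^{p^w}(\Delta)\quad\text{on }W .
\]
In particular, $b\le\Delta\le\one$. Put $z=e^\Delta-\one$, which also vanishes outside $W$. Then $\Delta\le b+\beta\log(\one+p^wz)$ on $W$, and \eqref{eq:exp} gives $z\le3b+Qz$. Therefore
\begin{equation}\label{eq:third}
(I-Q)^{-1}b\ge z/3\ge\Delta/3 .
\end{equation}

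Let $\eta'=\eta/(12\ell)$. Use Fact \ref{fact:solver} to compute $\hat c$ with $\|(I-Q)\hat c-b\|_\infty\le\eta'$. Set $c=\max\{\hat c-\ell\eta'\one,0\}$ on $W$ and $c=0$ elsewhere. The step replaces $w$ by $w+c$.

Since $(I-Q)\one\ge\one/\ell$, the vector $c'=\hat c-\ell\eta'\one$ satisfies $c'\le b+Qc'$. So does the zero vector, and hence so does their maximum $c$. On $W$, Lemma \ref{lem:basic} now gives
\[
h+\beta\Psi(w+c)\ge h+\beta\Psi(w)+Qc=w+b+Qc\ge w+c .
\]
Outside $W$, the subsolution inequality is preserved because $c\ge0$. Thus $w+c$ is a subsolution. It agrees with $w$ outside $W$, so $(w+c)^W=w^W$ and $w\le w+c\le w^W$.

Finally, $\|(I-Q)^{-1}\|_\infty\le\ell$ and \eqref{eq:third} give $c\ge\Delta/3-2\ell\eta'\one$. The new error is at most $\frac23\|\Delta\|_\infty+\eta/6$. After $k$ steps, it is at most $(2/3)^k+\eta/2$, so $O(\log(2/\eta))$ steps suffice. Each step reads only the nodes of $W$ and their successors, and solves one system of size $|W|$.
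\end{proof}

\subsection{Proof of Lemma \ref{lem:hit}}
\begin{proof}
For a target set $\Gamma$, let $f(x)=\max\{2^{-i}:(x,i)\in\Gamma\}$, with $f(x)=0$ if the ladder of $x$ contains no target. One passage through this ladder reaches level $i$ with probability $2^{-i}$, so it meets $\Gamma$ with probability $f(x)$. The move on leaving does not depend on the level reached. Hence $q=q_\Gamma$ is the unique solution of
\begin{equation}\label{eq:q}
q(x)=f(x)+(1-f(x))\,\beta\,(pq)(x).
\end{equation}

Note that $u\ge0$. For a set $Z\subset\calX$ and a node $x$, write
\[
A(x)=\sum_yp(x,y)e^{u(y)1_Z(y)}\ge1,\qquad b(x)=\sum_{y\notin Z}p(x,y)\psi_x(u(y)).
\]
Then
\begin{equation}\label{eq:split}
\Psi(u)(x)=
\begin{cases}
\log(A(x)+b(x))&\text{at a choice node},\\
\sum_{y\in Z}p(x,y)u(y)+b(x)&\text{at a chance node},
\end{cases}
\end{equation}
and $\sum_{y\in Z}p(x,y)u(y)\le\log A(x)$ by Jensen's inequality.

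\textbf{Claim 1.} Take $Z=\{u<1\}$. Outside $Z$, we have $q\le1\le u$. Let $x\in Z$. Then $\Psi(u)(x)\le u(x)/\beta\le2$. At a choice node, it follows that
\[
\log(A(x)+b(x))-\log A(x)\ge\frac{b(x)}{A(x)+b(x)}\ge e^{-2}b(x).
\]
Since $\beta e^{-2}\ge1/15$, \eqref{eq:split} gives, for both types of node,
\[
u\ge h+b/15+\beta p_Zu\quad\text{on }Z .
\]
On the other hand, $f\le h+b$ on $Z$ by \eqref{eq:target}. Also $\sum_{y\notin Z}p(x,y)\le b(x)$, because $\psi_x(t)\ge1$ for $t\ge1$. Thus \eqref{eq:q} gives
\[
q\le h+2b+\beta p_Zq\quad\text{on }Z .
\]
Therefore $q\le(I-\beta p_Z)^{-1}(h+2b)\le30u$ on $Z$.

\textbf{Claim 2.} Take $Z=\{u<2\}$. Outside $Z$, we have $f=q=1$. For $x\in Z$, let
\[
b'(x)=\sum_{y\notin Z}p(x,y)\psi_x(u(y)-1),\qquad k(x)=\min\{1,\,h(x)+b'(x)\}.
\]
For $t\ge2$, we have $t\le2(t-1)$ and $e^t-1\le(e+1)(e^{t-1}-1)$. Hence $b\le4b'$. Put $z=(e^u-\one)1_Z$, so that $A=\one+pz$ and $0\le z\le e^2$. By \eqref{eq:split} and $A\ge1$, we have $\Psi(u)\le\log A+b$. Consequently
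\[
u(x)\le4k(x)+\beta\log\big(1+(pz)(x)\big),\qquad x\in Z .
\]
Here the case $k(x)=1$ holds simply because $u(x)<2$. By \eqref{eq:exp},
\[
z(x)\le4e^2k(x)+\beta(pz)(x).
\]

The definition of the target set gives $\min\{1,h(x)-2^{-L}+b'(x)\}\le2f(x)+2^{-L}$. Hence $k(x)\le2f(x)+2^{1-L}$. Moreover, $\beta(pz)(x)\le e^2f(x)+(1-f(x))\beta(pz)(x)$. Combining these bounds,
\[
z(x)\le9e^2f(x)+8e^22^{-L}+(1-f(x))\,\beta\,(pz)(x).
\]
This also holds outside $Z$, where $z=0$. Comparing with \eqref{eq:q} and using \eqref{eq:ell}, we obtain
\[
z(x)\le9e^2q(x)+8e^2\ell\,2^{-L}\le67q(x)+0.03 .
\]
If $q(x)\le3/1000$, then $x\in Z$ and $u(x)\le z(x)\le0.231<1/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:walks}}
\begin{proof}
Let $Q$ be the substochastic transition matrix of the ladder chain. It has $n'=n(L+1)$ states, at most three nonzero entries per row, and row sums at most $1-1/(2\ell)$. We describe one of the $\nu$ independent copies.

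\textbf{Representation.} Rank the states by a uniformly random permutation. From each state $\xi$, run an independent walk until it is killed or first enters a state of higher rank than $\xi$. Let $\Seg(\xi)$ be the set of states visited before that moment. If a state of higher rank is entered, call it the parent of $\xi$. The parent pointers form a forest. Define $\Rng(\xi)$ as the union of $\Seg(\xi')$ over $\xi'=\xi$ and all ancestors $\xi'$ of $\xi$.

Condition on the ranks. The set $\Rng(\xi)$ depends only on the walks started at states of rank at least that of $\xi$. In particular, the walk from $\xi$ is independent of the sets $\Rng(\xi')$ of higher rank. By the strong Markov property and downward induction on the rank, $\Rng(\xi)$ has the law of the range of a walk from $\xi$.

If $|\Seg(\xi)|\ge k$, then $\xi$ has the highest rank among the first $k$ distinct states of its walk. The unstopped walk is independent of the ranks, so
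\begin{equation}\label{eq:rank}
\Prob(|\Seg(\xi)|\ge k)\le1/k .
\end{equation}
The expected total size of the segments is therefore $O(n'\log n')$.

\textbf{Sampling a segment.} We need only the sequence of new states of the walk. Suppose that it has visited the set $Z$ and is now at $\xi'\in Z$. Its next new state is $\omega\notin Z$ with probability
\begin{equation}\label{eq:exit}
\sum_{z\in Z}(I-Q_Z)^{-1}(\xi',z)\,Q(z,\omega),
\end{equation}
and with the remaining probability it is killed before leaving $Z$. This distribution is obtained from one linear system with matrix $I-Q_Z^T$, at expected cost $\tilde O(|Z|)$ by Fact \ref{fact:solver}. For the moment, treat these solves as exact.

Use \eqref{eq:exit} while $|Z|<k_0:=\lceil\sqrt\ell\rceil$. If $|Z|$ reaches $k_0$, simulate the rest of the walk step by step, which takes at most $2\ell$ steps in expectation. By \eqref{eq:rank}, the expected cost of a segment is
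\[
\sum_{k<k_0}\frac1k\,\tilde O(k)+\frac1{k_0}\,\tilde O(\ell)=\tilde O(\sqrt\ell).
\]

\textbf{Inexact solves.} A residual of at most $\eta_0$ in each coordinate causes an $\ell_1$ error of at most $2\ell|Z|\eta_0$ in the row $(I-Q_Z)^{-1}(\xi',\cdot)$, and hence in \eqref{eq:exit}. Replace negative probabilities by zero, and rescale if the sum exceeds one. The resulting distribution is within total variation distance $O(\ell k_0\eta_0)$ of the exact one. There are at most $\nu n'k_0$ such draws in all. Choose $\eta_0$ to be a small constant times $\delta/(\nu n'\ell k_0^2)$. The implemented sampler can then be coupled with the exact sampler so that they agree with probability at least $1-\delta$. This is the event of success. The cost bound above covers all work done before a first disagreement.

\textbf{Insertions.} For every state, store the list of segments that contain it. When a state is inserted into $\Gamma$, go through its list. For each segment $\Seg(\xi)$ in the list, label $\xi$ and its descendants, stopping the search at states that are already labeled. A state $\xi$ is labeled exactly when $\Rng(\xi)\cap\Gamma\ne\emptyset$. Each list is read once and each state is labeled at most once. For every order of insertions, the total cost is thus linear in the total size of the segments. The numbers $\hat q_\Gamma(x)$ are updated as the labels are placed.
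\end{proof}

\section{Proof of Theorem \ref{thm:local}}

We compare the algorithm with an exact sequence that depends only on its input. Write $\calR=\calR_\beta$ and define
\[
h_0=0,\qquad u_j=\calR(h_j),\qquad h_{j+1}=\theta_{j+1}g+(\gamma-\beta)\Psi(u_j).
\]
For $0\le i\le M$, let $h_{j,i}=h_j+\frac iM(h_{j+1}-h_j)$ and $u_{j,i}=\calR(h_{j,i})$. Finally, let $h^*=g+(\gamma-\beta)\Psi(u^*)$. Then $\calR(h^*)=u^*$. Since $g\ge0$, we have $u^*\ge0$ and $g\le h^*\le u^*\le B\one$.

\begin{lemma}\label{lem:ideal}
For all $j\ge0$ and $1\le i\le M$,
\begin{enumerate}
\item $h_j\le h_{j+1}\le(1-\kappa)h_j+\kappa h^*\le h^*$;
\item $0\le u_{j,i}-u_{j,i-1}\le\one/4$;
\item $\|u^*-u_j\|_\infty\le(1+j\ell)B(1-\kappa)^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim 1 holds for $j=0$ because $h_1=\kappa g$. Suppose that it holds for $j-1$. Since $\Psi\circ\calR$ is monotone and convex,
\[
\Psi(u_{j-1})\le\Psi(u_j)\le(1-\kappa)\Psi(u_{j-1})+\kappa\Psi(u^*).
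\]
Together with $\theta_j\le\theta_{j+1}=(1-\kappa)\theta_j+\kappa$, this gives Claim 1 for $j$.

For Claim 2, fix $x$ and consider $\phi(t)=\calR(h_j+t(h_{j+1}-h_j))(x)$ for $0\le t\le1/\kappa$. By Claim 1, the argument of $\calR$ lies between $0$ and $h^*$. So $\phi$ is convex and nondecreasing, with values in $[0,B]$. The slope of any chord within $[0,1]$ is at most
\[
\frac{\phi(1/\kappa)-\phi(1)}{1/\kappa-1}\le2\kappa B\le\frac M4 .
\]

For Claim 3, let $a_j=\|u^*-u_j\|_\infty$, so that $a_0\le B$. Since $\calR$ is $\ell$-Lipschitz and $\ell(\gamma-\beta)=1-\kappa$,
\[
a_{j+1}\le\ell\|h^*-h_{j+1}\|_\infty\le\ell B(1-\kappa)^{j+1}+(1-\kappa)a_j .
\]
The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
\textbf{The good event.} Consider the $JM+1$ target sets
\[
\Gamma^*=\Gamma(h^*,u^*),\qquad
\Gamma_{j,i}=\Gamma(h_{j,i}-2^{-L}\one,\,u_{j,i}-\one),\quad 0\le j<J,\ 0\le i<M .
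\]
They do not depend on the sampled walks. Let $E$ be the event that the data structure succeeds and that $|\hat q_\Gamma(x)-q_\Gamma(x)|\le1/1000$ for each of these sets and each $x$. Hoeffding's inequality, a union bound, and the choice of $\nu$ in \eqref{eq:param} give $\Prob(E)\ge1-\delta$. The event is determined by the preprocessing. We work on $E$ from now on.

\textbf{The rounds.} We prove by induction that, at the start of round $j$, the vector $w\ge0$ is a subsolution for the source $\hat h_j$, and
\begin{equation}\label{eq:outer}
0\le u_j-w\le j\eta\one,\qquad 0\le h_j-\hat h_j\le(j\eta/\ell)\one .
\end{equation}
This holds for $j=0$. The induction will also show that each call to Improve meets the hypothesis of Lemma \ref{lem:newton}, so $w$ never decreases.

Assume the statement for $j$. Since $w$ and $\theta_j$ have only increased, $\hat h_{j+1}\ge\hat h_j$. By \eqref{eq:outer} and $\gamma-\beta\le1/\ell$, we have $0\le h_{j+1}-\hat h_{j+1}\le(j\eta/\ell)\one$. Hence
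\begin{equation}\label{eq:source}
0\le h_{j,i}-\hat h_{j,i}\le(j\eta/\ell)\one,\qquad 0\le i\le M .
\end{equation}
Recall that $j\eta\le2^{-L}\le1/2$.

\textbf{The inner steps.} We claim that after inner step $i$, the vector $w$ is a subsolution for $\hat h_{j,i}$ and
\begin{equation}\label{eq:inner}
u_{j,i}-\tfrac34\one\le w\le u_{j,i}.
\end{equation}
For $i=0$, this follows from \eqref{eq:outer}. Assume it for $i-1$. At the start of step $i$, the current target set is $\Gamma=\Gamma(\hat h_{j+1},w)$, because both arguments have only increased. We have
\[
h_{j,i-1}-2^{-L}\one\le\hat h_{j+1}\le h^*,\qquad u_{j,i-1}-\one\le w\le u^* .
\]
Therefore
\begin{equation}\label{eq:sandwich}
\Gamma_{j,i-1}\subset\Gamma\subset\Gamma^* .
\end{equation}
If $x\notin W$, then $\hat q_{\Gamma_{j,i-1}}(x)\le\hat q_\Gamma(x)<2/1000$, and so $q_{\Gamma_{j,i-1}}(x)\le3/1000$. Lemma \ref{lem:hit} gives $u_{j,i-1}(x)\le1/4$. By Lemma \ref{lem:ideal},
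\begin{equation}\label{eq:outside}
u_{j,i}(x)\le1/2\qquad\text{for all }x\notin W .
\end{equation}

The vector $w$ is a subsolution for $\hat h_{j,i}\ge\hat h_{j,i-1}$. Let $\Phi$ be the map \eqref{eq:block} for this source, with fixed point $w^W$. By Lemmas \ref{lem:newton} and \ref{lem:ideal},
\[
w^W\le\calR(\hat h_{j,i})\le u_{j,i}\le u_{j,i-1}+\tfrac14\one\le w+\one .
\]
So the hypothesis of Lemma \ref{lem:newton} holds. For a lower bound on $w^W$, let $\underline u=u_{j,i}-\frac12\one$. Outside $W$, \eqref{eq:outside} gives $\underline u\le0\le w=\Phi(\underline u)$. On $W$, \eqref{eq:source} gives
\[
\Phi(\underline u)=\hat h_{j,i}+\beta\Psi(u_{j,i})-\tfrac\beta2\one\ge\underline u+\frac{1/2-j\eta}{\ell}\one\ge\underline u .
\]
By the comparison principle, $w^W\ge\underline u$. The call to Improve with accuracy $1/4$ therefore returns a subsolution that satisfies \eqref{eq:inner}.

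This argument also covers the case $W=\emptyset$. In that case, the step changes neither $w$ nor $\Gamma$, so leaving the loop is the same as executing its remaining steps.

\textbf{The end of a round.} By \eqref{eq:inner} with $i=M$, we have $\calR(\hat h_{j+1})\le u_{j+1}\le w+\frac34\one$. Lemma \ref{lem:newton} applies with $W=\calX$. Its output is a subsolution for $\hat h_{j+1}$ and satisfies
\[
u_{j+1}\ge w\ge\calR(\hat h_{j+1})-\eta\one\ge u_{j+1}-(j+1)\eta\one ,
\]
where the last inequality uses \eqref{eq:source} and the Lipschitz bound for $\calR$. This proves \eqref{eq:outer} for $j+1$. After $J$ rounds, Lemma \ref{lem:ideal} and the choices of $J$ and $\eta$ give
\[
0\le u^*-w\le(\zeta/2+J\eta)\one\le\zeta\one .
\]

\textbf{Running time.} If $x\in W$, then \eqref{eq:sandwich} gives $\hat q_{\Gamma^*}(x)\ge2/1000$, and so $q_{\Gamma^*}(x)\ge1/1000$. By Lemma \ref{lem:hit}, $u^*(x)\ge1/30000$. Thus, at all times,
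\[
|W|\le\min\{n,\ 30000\|u^*\|_1\}.
\]
The set $W$ is kept as a list, and a node is appended when its counter reaches the threshold.

The data structure costs $\tilde O(n\sqrt\ell)=\tilde O(nN^{1/3})$ in total. There are $J=O(\kappa^{-1}\log(NB/\zeta))=\tilde O(N^{1/3})$ rounds, and each costs $\tilde O(n)$ outside its inner loop. An inner step changes $w$ only on $W$. By \eqref{eq:target}, new targets can then appear only on the ladders of the at most $3|W|$ nodes that belong to $W$ or precede a node of $W$. An inner step with $W\ne\emptyset$ therefore costs $\tilde O(|W|)$ in expectation. There are at most $JM\le J+8\kappa BJ$ such steps, and their total expected cost is
\[
\tilde O\big(Jn+\kappa BJ\|u^*\|_1\big)=\tilde O\big(nN^{1/3}+B\|u^*\|_1\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:path}}
\begin{proof}
Let $v_k=\calR_\gamma(kd/K)$, where $\calR_\gamma$ refers to the matrix $p$. By Lemma \ref{lem:basic}, $v_0=0$ and $\|v_k-v_{k-1}\|_\infty\le2N/K$. By convexity, the second differences $D_k=v_k-2v_{k-1}+v_{k-2}$ are nonnegative for $k\ge2$. Moreover,
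\[
\sum_{k=2}^KD_k=(v_K-v_{K-1})-(v_1-v_0)\le(4N/K)\one .
\]
Define the deterministic nonnegative vectors $b_1=(4N/K)\one$ and $b_k=D_k+\one/N$ for $k\ge2$. Since $K\le N$,
\begin{equation}\label{eq:budget}
\sum_{k=1}^Kb_k\le(8N/K+K/N)\one\le B\one .
\end{equation}

Let $G(t,v)=td+\gamma\Psi^p(v)-v$, so that $g_k=G(k/K,\varphi_k)$ and $G(k/K,v_k)=0$. The map $G$ is jointly convex and is $2$-Lipschitz in $v$. It also satisfies $G(t,v-c\one)=G(t,v)+(c/N)\one$. Put $u^*_k=v_k-\varphi_k$. By Claim 2 of Lemma \ref{lem:basic},
\[
u^*_k=g_k+\gamma\Psi^{p^{\varphi_k}}(u^*_k).
\]
So $u^*_k$ is the solution sought by the $k$-th call to Algorithm \ref{alg:local}.

Suppose that the calls before the $k$-th have succeeded, so that $v_j-\zeta\one\le\hat v_j\le v_j$ for $j<k$. We show that
\begin{equation}\label{eq:valid}
g_k\ge0\qquad\text{and}\qquad 0\le u^*_k\le b_k .
\end{equation}
The bound $u_k^*\ge0$ follows from $g_k\ge0$. For $k=1$, we have $g_1=(d+2\one)/K\ge0$ and $u^*_1=v_1+(2N/K)\one\le b_1$.

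For $k\ge2$, let $\bar\varphi=2v_{k-1}-v_{k-2}$. The point $(\frac{k-1}K,v_{k-1})$ is the midpoint of $(\frac{k-2}K,v_{k-2})$ and $(\frac kK,\bar\varphi)$. Since $G$ vanishes at the first two of these points, convexity gives $G(k/K,\bar\varphi)\ge0$. Also $\|2\hat v_{k-1}-\hat v_{k-2}-\bar\varphi\|_\infty\le2\zeta$. Hence
\[
g_k\ge G(k/K,\bar\varphi)-4\zeta\one+4\zeta\one\ge0,\qquad
u^*_k\le D_k+(2\zeta+4N\zeta)\one\le b_k .
\]
This proves \eqref{eq:valid}.

By \eqref{eq:budget} and \eqref{eq:valid}, $\|u^*_k\|_\infty\le B$, and Theorem \ref{thm:local} applies conditionally on the earlier calls. The $k$-th call thus succeeds with probability $1-\delta$ in expected time $\tilde O(nN^{1/3}+B\|b_k\|_1)$. All calls succeed with probability at least $1-K\delta=9/10$, and then $\|\hat v_K-v_K\|_\infty\le\zeta\le1/40$. By \eqref{eq:budget}, $\sum_k\|b_k\|_1\le nB$. The expected time on this event is therefore
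\[
\tilde O\big(KnN^{1/3}+nB^2\big)=\tilde O\big(nN^{8/9}\big).
\]
The quantities $B$, $1/\zeta$ and $1/\delta$ are bounded by polynomials in $N$, so the hidden factor is a power of $\log(nN)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
Build the network of Proposition \ref{prop:network}, with operator $F$ and horizon $\tilde N=1/(1-\tilde\gamma)$. We maintain a vector $v$ and a number $\lambda$ such that
\begin{equation}\label{eq:residual}
\|Fv-v\|_\infty\le\lambda ,
\end{equation}
starting from $v=0$ and $\lambda=1$. A stage replaces $\lambda$ by $3\lambda/4$. If $\tilde N<8$, three applications of $F$ complete a stage. Assume from now on that $\tilde N\ge8$.

Let $F_\lambda v=r+\tilde\gamma\lambda\Psi^p(v/\lambda)$. Since $p$ is uniform on at most two successors at each choice node, $\|F_\lambda v'-Fv'\|_\infty\le\lambda\log2$ for every $v'$. Hence $d=(F_\lambda v-v)/\lambda$ satisfies $\|d\|_\infty\le2$. Run Algorithm \ref{alg:path} with the matrix $p'=p^{v/\lambda}$, the discount factor $\tilde\gamma$, and the source $d$. Let $\hat v$ be its output and set $v'=v+\lambda\hat v$. By Claim 2 of Lemma \ref{lem:basic},
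\[
F_\lambda v'-v'=\lambda\big(d+\tilde\gamma\Psi^{p'}(\hat v)-\hat v\big).
\]
If the run succeeds, $\hat v$ is within $1/40$ of the zero of the right-hand side. The right-hand side then has norm at most $\lambda/20$, and
\[
\|Fv'-v'\|_\infty\le(1/20+\log2)\lambda\le3\lambda/4 .
\]

Abort the run if it exceeds ten times the time bound of Theorem \ref{thm:path}. By Markov's inequality, it finishes successfully with probability at least $4/5$. Check the last inequality directly in $O(n)$ time, and repeat the run until the check passes. A stage then takes expected time $O(n\tilde N^{8/9}\log^{O(1)}(n\tilde N))$, and \eqref{eq:residual} always holds.

Stop when $\lambda\le\epsilon/(2N\tilde N)$, which happens after $O(\log(2N\tilde N/\epsilon))$ stages. Since $F$ is a $\tilde\gamma$-contraction, $v$ is within $\tilde N\lambda$ of its fixed point. Thus $|v(s,a)-Q^*(s,a)|\le\epsilon/(2N)$ for all pairs. Return $\hat V(s)=\max_av(s,a)$ and a maximizing action $\pi(s)$. Then $\|\hat V-V^*\|_\infty\le\epsilon$ and $Q^*(s,\pi(s))\ge V^*(s)-\epsilon/N$. The latter inequality implies
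\[
\|V^*-V^\pi\|_\infty\le\epsilon/N+\gamma\|V^*-V^\pi\|_\infty ,
\]
so $\pi$ is $\epsilon$-optimal. The time bound follows from $n=O(m\log(2m))$ and $\tilde N=O(N\log(2m))$.
\end{proof}

\section{Proof of Corollary \ref{cor:average}}
\begin{proof}
For $N=2,4,8,\dots$, apply Theorem \ref{thm:main} with $\gamma=1-1/N$ and accuracy $1$, obtaining $\hat V$ and $\pi$. Stop and return $\pi$ as soon as $\spn(\hat V)+3\le N\epsilon$.

We first check correctness. For a stationary policy $\sigma$, let $P^\sigma$ be its transition matrix, $r^\sigma$ its reward vector, and $\Pi^\sigma$ the Ces\`aro limit of the powers of $P^\sigma$. Multiplying $V^\sigma=r^\sigma+\gamma P^\sigma V^\sigma$ by $\Pi^\sigma$ gives $\bar r^\sigma=\Pi^\sigma V^\sigma/N$. Since $\Pi^\sigma$ is stochastic,
\[
\bar r^*\le\frac{\max V^*}N\le\frac{\max\hat V+1}N,\qquad
\bar r^\pi(s)\ge\frac{\min V^\pi}N\ge\frac{\min\hat V-2}N .
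\]
The stopping rule thus guarantees $\bar r^*-\bar r^\pi(s)\le\epsilon$ for every $s$.

It remains to bound the last value of $N$. By \eqref{eq:average}, the discounted Bellman operator maps the vector $N\bar r^*\one+\bar V^*-(\max\bar V^*)\one$ to a vector at least as large. It maps $N\bar r^*\one+\bar V^*-(\min\bar V^*)\one$ to a vector at most as large. The comparison principle gives $\|V^*-N\bar r^*\one\|_\infty\le H$, and hence $\spn(\hat V)\le2H+2$. The procedure therefore stops at some $N\le2(2H+5)/\epsilon$. Summing the time bounds of Theorem \ref{thm:main} over the values of $N$ that are tried completes the proof.
\end{proof}

\end{document}
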